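# Sharp Iteration Bounds for a Trust-Region Method with Accurate BFGS or Newton Steps for Positive Definite Symmetric Equations

Claude

*Autonomous unpublished manuscript*

The trust-region method of Yuan, Meng, and Wei compares the actual decrease of the squared residual with the predicted decrease of a potential. We determine its worst-case exponents. Suppose that the Jacobian is symmetric, bounded below by $mI$, and $\gamma$-Hölder with constant $L$ on a convex neighborhood of the initial level set, and put $Q=\|g(x_0)\|L^{1/\gamma}/m^{1+1/\gamma}$. Let the acceptance parameters be small relative to $m$. Assume either that the steps satisfy those authors' accuracy condition, or that exact Jacobians are used with maximal radius enlargement. Then, up to a logarithmic term in the initial radius, the residual is halved within $O(1+Q^{2\gamma/(1+\gamma)})$ iterations. If the hypotheses on the Jacobian hold on the whole space, the exponent drops to $2\gamma/(1+2\gamma)$. Both exponents are attained in two variables, by exact Jacobians and by BFGS matrices. The BFGS examples use a suitable initial matrix and an enlargement factor above the golden ratio, and satisfy the accuracy condition at every iteration counted.

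## 1. Introduction

We study the system
$$g(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$
where $g$ is continuously differentiable and has a symmetric Jacobian $J(x)$. Such a map is the gradient of a potential $f$. Methods for (1.1) usually do not evaluate $f$, and they measure progress by the Euclidean norm $\|g\|$. We write $g_k=g(x_k)$ and $J_k=J(x_k)$.

Li and Fukushima [2] globalized a BFGS method for (1.1) by a line search on the residual. The normal trust-region method instead takes its trial step from
$$\min\ \|g_k+J_kd\|\quad\text{s.t. }\|d\|\le\Delta_k.\tag{1.2}$$
Nocedal and Yuan [3] combined trust regions with line searches for minimization. Yuan, Meng, and Wei [1] did so for (1.1), replacing (1.2) by
$$\min\ q_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t. }\|d\|\le\Delta_k,\tag{1.3}$$
where, with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$,
$$B_{k+1}=B_k+\frac{y_ky_k^T}{y_k^Ts_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.\tag{1.4}$$
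They judge the solution $d_k$ of (1.3) by the ratio
$$r_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}=\frac{\|g_k\|^2-\|g(x_k+d_k)\|^2}{-q_k(d_k)}.\tag{1.5}$$
When $r_k$ is too small, they backtrack until
$$\|g_k\|^2-\|g(x_k+\lambda d_k)\|^2\ge\sigma_1\lambda^2\|g_k\|^2+\sigma_2\lambda^2\|d_k\|^2-\sigma_3\lambda g_k^Td_k.\tag{1.6}$$
Their convergence theorems assume a positive definite Jacobian and the accuracy condition
$$\|(J_k-B_k)d_k\|\le\varepsilon_0\|g_k\|,\qquad\|g_k+B_kd_k\|\le\varepsilon_1\|g_k\|,\qquad\varepsilon_0+\varepsilon_1<1.\tag{1.7}$$

We ask how far these theorems can be strengthened into a bound on the number of iterations. The usual trust-region count does not apply, because the denominator of (1.5) is not a model of the numerator. If $J\succeq mI$ and $J$ is $\gamma$-Hölder with constant $L$, the natural scales are
$$\Delta_*=(m/L)^{1/\gamma},\qquad Q=\frac{\|g_0\|}{m\Delta_*}.\tag{1.8}$$

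For $\gamma=1$, modified Gauss–Newton and damped Newton methods reach the region of quadratic convergence in $O(Q)$ iterations [4, 5]. Matching lower bounds are known for underdetermined systems [6, 7]. Methods that minimize $f$ and do not require $\|g\|$ to decrease have smaller exponents: up to logarithms, $1/2$ for cubic regularization [8] and $2/7$ with acceleration [9]. The global bounds in [10], for BFGS with a line search on $f$, and in [11], for symmetric equations, depend on the condition number. None of these results covers the test (1.5), and we know of no sharp bound for it.

Let $\Omega_1$ be a convex neighborhood of the initial level set on which the hypotheses on $J$ hold, and define
$$\nu=\frac{2\gamma}{1+2\gamma}\quad\text{if }\Omega_1=\mathbb R^n,\qquad\nu=\frac{2\gamma}{1+\gamma}\quad\text{otherwise}.\tag{1.9}$$
For Lipschitz Jacobians these exponents are $2/3$ and $1$. We prove the following.

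1. Assume (1.7), or use exact Jacobians with maximal radius enlargement. If the acceptance parameters are small relative to $m$, the method needs $O(1+Q^\nu)$ iterations plus logarithmic terms. The bound involves neither the dimension nor the condition number (Theorem 3.5).
2. Both exponents are attained in two variables by the update (1.4), for a suitable $B_0$ and a radius enlargement factor above $(1+\sqrt5)/2$. Every iteration counted is successful and satisfies (1.7), with $\varepsilon_1=0$ and any prescribed $\varepsilon_0>0$ (Theorem 4.2).
3. Both exponents are also attained with exact Jacobians (Theorem 4.4).

Thus positive definiteness outside the level set, which the iterates never leave, changes the exponent.

Lemma 3.1 uses the classical gradient estimate for nonnegative functions, as in Glaeser [12]. Slow examples obtained by prescribing derivatives along a trajectory appear in Cartis, Gould, and Toint [13]. Cyclic examples for BFGS on nonconvex functions were given by Dai [14] and Mascarenhas [15]. Our BFGS example starts from a four-cycle of the scalar secant method; such cycles were studied by Garijo and Jarque [16].

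Section 2 states the algorithms. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats the normal trust-region method.

## 2. Algorithms

*Algorithm 2.1* (see [1]).

Initial: Choose $\rho,r\in(0,1)$, $0<\tau_1<\tau_2<1<\tau_3$, positive $\sigma_1,\sigma_2,\sigma_3,\Delta_0$, a point $x_0$, and a symmetric positive definite $B_0$. Set $k=0$.

Step 1: Stop if $g_k=0$. Otherwise compute the solution $d_k$ of (1.3).

Step 2: If $r_k\ge\rho$, the iteration is *successful*. Put $x_{k+1}=x_k+d_k$ and choose $\Delta_{k+1}\in[\|d_k\|,\tau_3\|d_k\|]$.

Step 3: If $r_k<\rho$, let $\lambda_k$ be the first of $1,r,r^2,\dots$ that satisfies (1.6). Put $x_{k+1}=x_k+\lambda_kd_k$ and choose $\Delta_{k+1}\in[\tau_1\|d_k\|,\tau_2\|d_k\|]$.

Step 4: Choose a symmetric positive definite $B_{k+1}$, increase $k$, and return to Step 1.

In [1], Step 4 is the update (1.4). Our upper bound allows other choices.

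*Algorithm 2.2* (the normal trust-region method, as stated in [1]). Fix $\mu\in(0,1)$, $0<\eta_1<\eta_2<1<\eta_3$, and $0<\Delta_0\le\Delta'$. At each iteration solve (1.2) and form
$$r_k^*=\frac{\|g_k\|^2-\|g(x_k+d_k)\|^2}{\|g_k\|^2-\|g_k+J_kd_k\|^2}.$$
Accept the step if $r_k^*>\mu$. The next radius is $\eta_1\Delta_k$ if $r_k^*<\eta_1$. It is $\min\{\eta_3\Delta_k,\Delta'\}$ if $r_k^*>\eta_2$ and $\|d_k\|=\Delta_k$. Otherwise it is $\Delta_k$.

*Remark 2.3.* The solution of (1.3) satisfies
$$(B_k+\alpha_kI)d_k=-g_k,\qquad\alpha_k\ge0,\qquad\alpha_k(\Delta_k-\|d_k\|)=0.\tag{2.1}$$
Hence $-g_k^Td_k=d_k^TB_kd_k+\alpha_k\|d_k\|^2>0$, and
$$-\tfrac12g_k^Td_k\le\mathrm{Pred}_k\le-g_k^Td_k\le\|g_k\|\|d_k\|.\tag{2.2}$$

## 3. The Global Complexity

Let $\Omega=\{x:\|g(x)\|\le\|g_0\|\}$ and $G_k=\|g_k\|$.

*Assumption 1.* There are an open convex set $\Omega_1\supseteq\Omega$ and constants $m,L>0$ and $\gamma\in(0,1]$ such that
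$$J(x)=J(x)^T\succeq mI,\qquad\|J(x)-J(y)\|\le L\|x-y\|^\gamma\qquad(x,y\in\Omega_1).$$

In [1], Hölder continuity is required only at the solution, while $J$ is assumed bounded and $\nabla\|g\|^2$ Lipschitz on $\Omega_1$. We do not use the last two conditions.

*Assumption 2.* One of the following holds throughout the iterations under consideration.

(A) Condition (1.7) is satisfied. In this case put $\delta=1-\varepsilon_0-\varepsilon_1$.

(B) $B_k=J_k$, and $\Delta_{k+1}=\tau_3\|d_k\|$ after each successful iteration. In this case put $\delta=1$.

In addition, $\rho<\delta m/4$ and $\sigma_3<\delta m/4$.

Some relation between $\rho$ and $m$ is needed, since $r_k=2m$ at every iteration when $g(x)=mx$ and $B_k=mI$.

Replacing $g(x)$ by $g(\Delta_*x)/(m\Delta_*)$ maps runs of Algorithm 2.1 to runs. The iterates and radii are divided by $\Delta_*$, the quantities $B_k,\rho,\sigma_3$ by $m$, and $\sigma_2$ by $m^2$. In the lemmas and proofs of this section we therefore take $m=L=1$, so that $Q=G_0$. The letter $C$ denotes positive constants depending only on $\gamma,\delta,\tau_1,\tau_2,\tau_3,\rho/m$, and $\sigma_3/m$.

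The first lemma is the source of the two exponents.

**Lemma 3.1.** *Let Assumption 1 hold, let $x,x+d\in\Omega_1$, and put*
$$e=g(x+d)-g(x)-J(x)d,\qquad D=f(x+d)-f(x)-g(x)^Td.$$
*Then $\|e\|\le\|d\|^{1+\gamma}$ and $D\ge\|e\|^{2-\nu}/32$.*

*Proof.* Integration along the segment gives $\|e\|\le\|d\|^{1+\gamma}$ and $2D\ge\|d\|^2$. Hence $2D\ge\|e\|^{2/(1+\gamma)}$, which settles the case $\Omega_1\ne\mathbb R^n$.

Suppose that $\Omega_1=\mathbb R^n$ and $e\ne0$. The function $H(z)=f(z+d)-f(z)-g(z)^Td$ is nonnegative on $\mathbb R^n$. Its gradient
$$\nabla H(z)=\int_0^1\bigl(J(z+td)-J(z)\bigr)d\,dt$$
is $\gamma$-Hölder with constant $2\|d\|$. Also $H(x)=D$ and $\nabla H(x)=e$. Thus for every $s>0$,
$$0\le H(x-se/\|e\|)\le D-s\|e\|+2\|d\|s^{1+\gamma}.$$
Choosing $s^\gamma=\|e\|/(4\|d\|)$ gives $2D\ge s\|e\|$, and so
$$\|e\|^{1+\gamma}\le4\|d\|(2D)^\gamma\le4(2D)^{\gamma+1/2}.$$
The claim follows because $(1+\gamma)/(\gamma+1/2)=2-\nu$. □

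**Lemma 3.2.** *Let Assumptions 1 and 2 hold, and let $x_k\in\Omega$. Then $\|d_k\|\le2G_k$. If $0<\lambda\le1$ and $\lambda^{2\gamma}\|d_k\|^{1+2\gamma}\le\delta^2G_k/8$, then*
$$G_k^2-\|g(x_k+\lambda d_k)\|^2\ge\tfrac14\delta\lambda G_k\|d_k\|.\tag{3.1}$$

*Proof.* We omit the index $k$. In case (A), $\|g+Jd\|\le(1-\delta)G$, so $\|d\|\le\|Jd\|\le2G$. In case (B), (2.1) gives $(1+\alpha)\|d\|\le G$.

Suppose first that the segment from $x$ to $x+\lambda d$ lies in $\Omega_1$. In case (A), the hypothesis and $\|d\|\le2G$ give $\lambda^\gamma\|d\|^{1+\gamma}\le\delta G/2$. Therefore
$$\|g(x+\lambda d)\|\le(1-\lambda\delta)G+(\lambda\|d\|)^{1+\gamma}\le(1-\lambda\delta/2)G.$$
The left side of (3.1) is then at least $\lambda\delta G^2/2\ge\lambda\delta G\|d\|/4$.

In case (B), put $y=g(x+\lambda d)-g(x)$, so that $d^Ty\ge\lambda\|d\|^2$. From $g=-Jd-\alpha d$ and $\|y\|^2\le\|y\|^2/\lambda$ we obtain
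$$\begin{aligned}
G^2-\|g+y\|^2&=2\alpha d^Ty+2(Jd)^Ty-\|y\|^2\\
&\ge2\lambda\alpha\|d\|^2+\lambda\|Jd\|^2-\lambda^{-1}\|y-\lambda Jd\|^2\\
&\ge\lambda\|d\|\bigl(G-\lambda^{2\gamma}\|d\|^{1+2\gamma}\bigr).
\end{aligned}$$
The last line uses $\|Jd\|\ge\|d\|$ and $\alpha\|d\|+\|Jd\|\ge G$. This proves (3.1).

It remains to show that the segment lies in $\Omega_1$. Otherwise there is a smallest $\bar\lambda\in(0,\lambda]$ with $x+\bar\lambda d\notin\Omega_1$. By what we have proved, $x+\lambda'd\in\Omega$ for $0\le\lambda'<\bar\lambda$. Since $\Omega$ is closed, $x+\bar\lambda d\in\Omega\subseteq\Omega_1$, a contradiction. □

Since $\sigma_3<\delta/4$, inequality (3.1) implies (1.6) for small $\lambda$. By induction, the algorithm is well defined, $G_k$ decreases, and the iterates stay in $\Omega$. In particular $y_k^Ts_k>0$, so (1.4) preserves positive definiteness.

Put $R_k=(\delta^2G_k/8)^{1/(1+2\gamma)}$. From (2.2), (3.1), and $\|d_k\|\le2G_k$ we get
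$$\|d_k\|\le R_k\ \Longrightarrow\ r_k\ge\rho,\qquad\qquad\|d_k\|\ge\tau_1R_k\ \Longrightarrow\ G_k\ge1/C.\tag{3.2}$$

An accepted step may increase $f$. The next lemma counts such an increase as progress, which is possible because the residual bounds the potential from above.

**Lemma 3.3.** *Let Assumptions 1 and 2 hold. Put $\theta=\min\{\rho/2,\sigma_3\}$ and*
$$V_k=\frac2\theta G_k^2-\Bigl(f(x_k)-\inf_{\Omega_1}f\Bigr),\qquad D_k=f(x_{k+1})-f(x_k)-g_k^Ts_k.$$
*Then $0\le V_k\le2G_k^2/\theta$ and $V_k-V_{k+1}\ge-g_k^Ts_k+D_k$. Both terms on the right are nonnegative.*

*Proof.* Strong convexity gives $0\le f(x_k)-\inf_{\Omega_1}f\le G_k^2/2$ and $D_k\ge0$. Since $\theta<1$, the bounds on $V_k$ follow. By (2.2) at successful iterations, and by (1.6) at the others,
$$G_k^2-G_{k+1}^2\ge-\theta g_k^Ts_k>0.$$
Hence $V_k-V_{k+1}\ge-2g_k^Ts_k+(g_k^Ts_k+D_k)$. □

**Lemma 3.4.** *Let Assumptions 1 and 2(B) hold, and put $\bar R_k=\min\{\tau_1R_k,G_k\}$. If $\tau_3^k\Delta_0\ge Q$, then $\Delta_k\ge\bar R_k$.*

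*Proof.* The sequence $\bar R_k$ is nonincreasing. If iteration $j$ is unsuccessful, (3.2) gives $\Delta_{j+1}\ge\tau_1R_j\ge\bar R_{j+1}$. If it is successful and $\alpha_j=0$, then $G_{j+1}\le\|d_j\|^{1+\gamma}$, so
$$\Delta_{j+1}\ge G_{j+1}^{1/(1+\gamma)}\ge\min\bigl\{G_{j+1},G_{j+1}^{1/(1+2\gamma)}\bigr\}\ge\bar R_{j+1}.$$
In the remaining case $\Delta_{j+1}=\tau_3\Delta_j$. Thus $\Delta_k<\bar R_k$ implies, by backward induction, that $\tau_3^k\Delta_0=\Delta_k<Q$. □

**Theorem 3.5.** *Let Assumption 1 hold, and let Assumption 2 hold for the first $N$ iterations of Algorithm 2.1. If $g_N\ne0$, then*
$$N\le C\left(1+Q^\nu+\ln\frac{\|g_0\|}{\|g_N\|}+\Bigl|\ln\frac{\Delta_0}{\Delta_*}\Bigr|\right).\tag{3.3}$$

*Proof.* At a successful iteration put $e_k=g_{k+1}-g_k-J_kd_k$. There are three cases.

*Case 1: $G_{k+1}\le(1-\delta/2)G_k$.* This occurs at most $C\ln(G_0/G_N)$ times.

*Case 2: $\|e_k\|\ge\delta G_k/4$.* Lemmas 3.1 and 3.3 give
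$$V_k-V_{k+1}\ge G_k^{2-\nu}/C.\tag{3.4}$$

*Case 3: neither inequality holds.* This is impossible under (A), where $G_{k+1}\le(1-\delta)G_k+\|e_k\|$. Under (B) we have $g_{k+1}=-\alpha_kd_k+e_k$, so $\alpha_k\|d_k\|>G_k/4$. In particular $\Delta_k=\|d_k\|<G_k$. By Lemma 3.4, apart from at most $C(1+Q^\nu+|\ln\Delta_0|)$ initial indices, $\|d_k\|\ge\tau_1R_k$. Then
$$-g_k^Ts_k\ge\alpha_k\|d_k\|^2\ge G_k^{(2+2\gamma)/(1+2\gamma)}/C.$$
The exponent here is at least $2-\nu$, and $G_k\ge1/C$ by (3.2). So (3.4) holds again.

Whenever (3.4) holds, concavity and $V_k\le CG_k^2$ give
$$V_k^{\nu/2}-V_{k+1}^{\nu/2}\ge\tfrac\nu2V_k^{\nu/2-1}(V_k-V_{k+1})\ge1/C.$$
Since $V_k$ is nonnegative and nonincreasing, this happens at most $CQ^\nu$ times. Hence the number $S$ of successful iterations obeys a bound of the form (3.3).

Suppose there are $U\ge1$ unsuccessful iterations, the last being iteration $j$. By (3.2) and the radius rules,
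$$1/C\le R_j<\Delta_j\le\Delta_0\tau_3^S\tau_2^{U-1}.$$
Thus $U\le C(1+S+|\ln\Delta_0|)$, and (3.3) follows. □

## 4. The Lower Bound Analysis

All examples in this section have $m=1$ and $\Delta_0=\|g_0\|$, so the last term of (3.3) is $\ln Q$. The scaling of Section 3 transfers them to other values of $m$ and $L$. They are smooth and have bounded level sets. Hence they also satisfy Assumptions 1 and 3 of [1], once $\Omega_1$ is intersected with a large ball.

Write $x=(t,u)$. Let $b\ge12$ be a large parameter and put $a=b^{1/\gamma}$. We use two settings:

- the *whole-space setting*, with $\ell=ab$ and $\Omega_1=\mathbb R^2$;
- the *strip setting*, with $\ell=a$ and $\Omega_1=\{|u|<1\}$.

In both, (1.9) gives
$$(b\ell)^\nu=b^2.\tag{4.1}$$
We construct runs with residual of order $b\ell$, steps of order $\ell$, and order $b^2$ iterations. Constants in this section are independent of $b$.

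Fix a smooth even function $\zeta$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$, and put $\psi_0(s)=s\zeta(s)$. The next lemma creates a large mixed derivative with only a bounded loss of convexity in $t$.

**Lemma 4.1.** *In either setting there is a smooth function $W(t,u)$, vanishing for $|t|\ge\ell/2$, with the following properties.*

(i) *$W_{tt}\ge-C$ on $\Omega_1$ and $\|\nabla^2W\|\le Cb$. Moreover, $\nabla^2W$ is $\gamma$-Hölder with constant $C$.*

(ii) *$W(t,u)=btu$ for $|t|,|u|\le1$.*

*In the whole-space setting, (ii) may be replaced by $W(t,u)=\ell t\,\psi(u/a)$ for $|t|\le1$, for any fixed smooth compactly supported $\psi$.*

*Proof.* In the whole-space setting, choose a smooth even convex function $\chi$ that vanishes on $[-1/2,1/2]$, is affine on $[3,\infty)$, and satisfies $\chi''\ge|\psi_0''|\max|\psi|$. This is possible because $\psi_0''$ is supported in $1\le|s|\le2$. Put
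$$W(t,u)=ba^2\bigl[\psi_0(t/a)\psi(u/a)+\chi(t/a)\zeta(4t/\ell)\bigr].$$
For $|t|\le\ell/4$ we have $W_{tt}\ge0$. For $|t|\ge\ell/4\ge3a$ we have $W=(c_1\ell|t|+c_2\ell a)\zeta(4t/\ell)$ with fixed $c_1,c_2$. There the second and third derivatives are $O(1)$ and $O(1/\ell)$. The stated formula holds for $|t|\le1$, and the choice $\psi=\psi_0$ gives (ii).

In the strip setting put $W=\frac14b\ell^2\psi_0(4t/\ell)\psi_0(u/\ell)$. Then (ii) holds, and $|W_{tt}|\le Cb|u|/\ell\le C$ on $\Omega_1$.

In both settings $\|\nabla^2W\|\le Cb$ and $\|\nabla^3W\|\le Cb/a$. Since $b=a^\gamma$,
$$\|\nabla^2W(x)-\nabla^2W(y)\|\le Cb\min\{1,\|x-y\|/a\}\le C\|x-y\|^\gamma.\qquad\square$$

Let $\varphi=(1+\sqrt5)/2$. In the next example $t$ follows a secant four-cycle, while BFGS overestimates the curvature in $u$ and barely corrects it. The function $W$ makes these steps satisfy (1.7).

**Theorem 4.2.** *Fix $\gamma\in(0,1]$, $\varepsilon_0\in(0,1)$, and either setting. Consider Algorithm 2.1 with the update (1.4), with $\Delta_0=\|g_0\|$, and with $\Delta_{k+1}=\tau_3\|d_k\|$ after successful iterations, where $\tau_3>\varphi$. There are constants $L,C>0$ such that, for arbitrarily large $Q$, there exist a smooth $g:\mathbb R^2\to\mathbb R^2$, a point $x_0$, a positive definite $B_0$, and an integer $N\ge Q^\nu/C$ with the following properties.*

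(i) *Assumption 1 holds with $m=1$.*

(ii) *The first $N$ iterations are successful and satisfy (1.7) with $\varepsilon_1=0$.*

(iii) *$\|g_N\|>\|g_0\|/2$.*

(iv) *The condition numbers of $B_0$ and of $J(x)$, $x\in\Omega_1$, are at most $Q^C$.*

*Proof.* **Step 1: the cycle.** Define sequences of period four by
$$(T_0,\dots,T_3)=(\varphi^3,1,-\varphi^3,-1),\qquad(P_0,\dots,P_3)=(\varphi,1,-\varphi,-1).$$
The differences $S_k=T_{k+1}-T_k$ are $-2\varphi,-2\varphi^2,2\varphi,2\varphi^2$. Put $\Gamma_k=S_k/S_{k-1}$ and $\Xi_k=(P_k-P_{k-1})/S_{k-1}$. From $\varphi^2=\varphi+1$ we find
$$(\Gamma_k,\Xi_k)=\begin{cases}(-1/\varphi,\ 1/2),&k\text{ even},\\(\varphi,\ 1/(2\varphi^2)),&k\text{ odd},\end{cases}\qquad\Xi_kS_k=-P_k,\qquad P_kS_k=-2\varphi^2.\tag{4.2}$$
Choose a smooth even function $F$ such that $F''$ is positive and constant outside a compact set, and
$$F'(1)=1,\quad F'(\varphi^3)=\varphi,\quad F''(1)=\frac1{1+\varphi^2},\quad F''(\varphi^3)=\frac1{2\varphi^2}.\tag{4.3}$$
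Such an $F$ exists, since (4.3) prescribes only two positive integrals and two positive values of $F''$. We have $F'(T_k)=P_k$, so (4.2) says that $(T_k)$ is an orbit of the secant method for $F'$.

**Step 2: the equation.** Let $g=\nabla f$, where
$$f(t,u)=K\ell^2F(t/\ell)+\frac c2u^2+\sum_{j=0}^3W(t-\ell T_j,-u/S_j).\tag{4.4}$$
The last four terms have disjoint supports. Fix $K\ge1$, independent of $b$, so that $f_{tt}\ge2$ on $\Omega_1$. The number $c$ will be a sufficiently high power of $b$.

Since $|f_{tu}|\le Cb$ and $f_{uu}\ge c-Cb$, we then have $J\succeq I$ on $\Omega_1$. The Hölder constant of $J$ is bounded independently of $b$ and $c$. In the strip setting $|f_u|\ge c|u|-Cb\ell$, so $\Omega\subseteq\Omega_1$ whenever $\|g_0\|\le2b\ell$. Our starting point will satisfy this bound, which gives (i).

**Step 3: the iteration in scaled variables.** Put $\iota=1/c$ and $v=cu$, and write
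$$B=\begin{pmatrix}\xi&\beta\\\beta&c\omega\end{pmatrix},\qquad g=\begin{pmatrix}p\\w\end{pmatrix},\qquad d=-B^{-1}g=\begin{pmatrix}s\\\iota h\end{pmatrix}.$$
Within distance $1$ of $(\ell T_j,0)$ we have
$$p=K\ell F'(t/\ell)-b\iota v/S_j,\qquad w=v-b(t-\ell T_j)/S_j.\tag{4.5}$$
The step solves $\xi s+\iota\beta h=-p$ and $\beta s+\omega h=-w$. Update (1.4) adds $yy^T/(y^Td)+gg^T/(g^Td)$ to $B$, where
$$y^Td=(p_+-p)s+\iota(w_+-w)h,\qquad g^Td=ps+\iota wh.$$
The increment of $\omega$ is $\iota$ times the lower right entry of this correction.

A full step followed by (1.4) therefore defines a map $X_+=\mathcal T(X,\iota)$ of $X=(t,\xi,\omega,v,\beta)$. It extends smoothly to $\iota=0$ wherever $\xi\omega$, $ps$, and $(p_+-p)s$ are nonzero. At $\iota=0$, the step equation and the secant equation $B_+d=y$ give
$$\xi s=-p,\quad\xi_+s=p_+-p,\quad\omega_+=\omega,\quad\beta s+\omega h=-w,\quad\beta_+s+\omega h=w_+-w.\tag{4.6}$$

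**Step 4: an orbit at $\iota=0$.** Put
$$G=b\ell,\qquad\eta=100K^2/b^2,\qquad N=\lfloor\varepsilon_0/(6\eta)\rfloor.$$
Start from $t_0=\ell T_0$, $\xi_0=K/2$, $\omega=1/\eta$, and $v_0=G$. By (4.2) and (4.6), $t_k=\ell T_k$, $p_k=K\ell P_k$, and $w_k=v_k$ for all $k$.

The last equation of (4.6) becomes $\beta_k\ell S_{k-1}=(1-\omega)h_{k-1}$. For $k=0$ we use this relation to define $\beta_0$ from a number $h_{-1}$ chosen below. With $z_k=-h_k/\eta$ we obtain
$$z_k=v_k+(1-\eta)\Gamma_kz_{k-1},\qquad v_{k+1}=v_k-\eta z_k.\tag{4.7}$$
At $\eta=0$, the linear map $(v_0,z_{-1})\mapsto(v_2,z_1)$ has the matrix
$$\begin{pmatrix}1&0\\\varphi^2&-1\end{pmatrix}.\tag{4.8}$$
Its eigenvalue $1$ is simple, with eigenvector $(1,\varphi^2/2)$. For small $\eta$, choose $z_{-1}$ so that $(v_0,z_{-1})$ lies on the nearby real eigenvector of the perturbed map.

Then $z_k/v_k$ has period two. As $\eta\to0$, its two values tend to $1-\varphi/2>1/6$ and $\varphi^2/2<3/2$. For large $b$ we conclude that
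$$\tfrac16\eta v_k\le v_k-v_{k+1}\le\tfrac32\eta v_k,\qquad(1-\varepsilon_0/4)G\le v_k\le G\qquad(0\le k\le N).\tag{4.9}$$

We now check the required inequalities on this orbit, for $k<N$. By (4.2) and (4.9),
$$\mathrm{Ared}_k\ge\tfrac16\eta\bigl(\tfrac34G\bigr)^2-\varphi^2K^2\ell^2\ge6K^2\ell^2,\qquad\mathrm{Pred}_k=\varphi^2K\ell^2\le3K^2\ell^2.\tag{4.10}$$
The step lengths alternate between $2\varphi\ell$ and $2\varphi^2\ell$. Since $\tau_3>\varphi$ and $\Delta_0\ge G$, every step lies strictly inside its trust region.

By (4.5), $J_kd_k=(KF''(T_k)\ell S_k,\ -G+h_k)$ at $\iota=0$. Hence $g_k+J_kd_k=(O(\ell),\ v_{k+1}-G)$, and for large $b$,
$$\|g_k+J_kd_k\|\le\tfrac14\varepsilon_0G+C\ell\le\tfrac12\varepsilon_0\|g_k\|.\tag{4.11}$$
Because $B_kd_k=-g_k$, this gives (1.7) with $\varepsilon_1=0$. Finally, $\|g_N\|\ge3G/4$ and $\|g_0\|=(1+o(1))G$ as $b\to\infty$.

**Step 5: finite $c$.** The required inequalities hold in Step 4 with positive margins and concern finitely many steps. By continuity, they hold for the orbit with the same $X_0$ and all large $c$. For such $c$ the matrix $B_0$ is positive definite, and by induction this orbit is the run of Algorithm 2.1. This proves (ii) and (iii). Since $Q$ is of order $G$, (4.1) gives $N\ge Q^\nu/C$.

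For (iv) we show that a power of $b$ suffices for $c$. Let $\Pi$ denote a sufficiently high power of $b$. Along the orbit $(X_k)$ of Step 4, all variables are polynomially bounded in $b$, and the denominators in $\mathcal T$ are bounded away from zero. So the first and second derivatives of $\mathcal T$ are bounded by $\Pi$ within distance $1/\Pi$ of each $(X_k,0)$.

By (4.6), $A_k=\partial_X\mathcal T(X_k,0)$ is block triangular, with diagonal blocks for $(t,\xi)$, $\omega$, and $(v,\beta)$. The first block is the linearized secant method,
$$\dot t_{k+1}=(1+\Gamma_k)\Bigl(1-\frac{F''(T_k)}{\Xi_k}\Bigr)\dot t_k-\Gamma_k\Bigl(1-\frac{F''(T_{k-1})}{\Xi_k}\Bigr)\dot t_{k-1}.$$
For odd $k$, (4.3) makes the second coefficient vanish and gives
$$\dot t_{k+2}=\frac2\varphi\bigl(1-(1+\varphi^2)F''(1)\bigr)\dot t_k=0.$$
Perturbations in this block therefore vanish after a bounded number of steps. The second block is $1$. The third is (4.7), up to a polynomially bounded rescaling. Its two-step matrix is an $O(\eta)$ perturbation of (4.8), so its first $N$ powers are bounded, because $N\eta\le1$.

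Each block of a product $A_k\cdots A_j$ is a sum of $O(N^2)$ terms, each with at most two off-diagonal factors. After enlarging $\Pi$, we thus have $\|A_k\cdots A_j\|\le\Pi$ for $j\le k<N$. Let $E_k$ be the distance at step $k$ between the orbits for $\iota$ and for $0$. Taylor's formula gives, as long as the earlier errors are small,
$$E_0=0,\qquad E_k\le N\Pi^2\Bigl(\iota+\max_{j<k}E_j^2\Bigr).$$
By induction, $E_k\le2N\Pi^2\iota$ for $k\le N$ whenever $\iota\le(2N\Pi^2)^{-2}$.

The quantities checked in Step 4 have polynomially bounded Lipschitz constants in $(X,\iota)$, and their margins are bounded away from zero. Hence $c$ may be a fixed power of $b$, and (iv) follows. □

*Remark 4.3.* Take $W=0$, $\ell=1$, and $\Omega_1=\mathbb R^2$ in (4.4). The analysis of the run is unchanged, except that (4.11) is lost. Now $Q$ is of order $b$, so order $Q^2$ successful iterations fail to halve the residual. Thus the first inequality of (1.7) cannot be removed from Theorem 3.5(A), that is, from the theorem under Assumption 2(A).

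We next show that exact Jacobians do not improve either exponent.

**Theorem 4.4.** *Fix $\gamma\in(0,1]$ and either setting. There are constants $L,C>0$ such that, for arbitrarily large $Q$, there exist a smooth $g:\mathbb R^2\to\mathbb R^2$ and a point $x_0$ satisfying Assumption 1 with $m=1$, and an integer $N\ge Q^\nu/C$, with the following property. Algorithm 2.1 with $B_k=J_k$, with $\Delta_0=\|g_0\|$, and with any admissible parameters and later radii accepts $N$ consecutive full Newton steps, and $\|g_N\|>\|g_0\|/2$.*

*Proof.* For $q$ near $1$, choose a smooth even function $F_q$ with $F_q'(s)=s^{1/(1+q)}$ on $[1/2,3]$. We may arrange that $F_q''$ lies between two positive constants and that $F_q'''$ is bounded, uniformly in $q$. We will fix a large constant $K$, then a large constant $\kappa$, and finally let $b\to\infty$. Put $N=\lfloor b^2/(4\kappa)\rfloor$.

*Case 1 (the whole-space setting).* Let $h=\kappa a/b^2\le a$. Take $W$ from Lemma 4.1 with $\psi(s)=s^2\zeta(s/2)/4$, and put
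$$W_1(t,u)=\frac{t^2(u^2-2hu)}{16a^2}\,\zeta(t/a)\,\zeta\bigl(u/(2a)\bigr),$$
$$f(t,u)=K\ell^2F_1(t/\ell)+\tfrac12b^2(u+h)^2+(W+W_1)(|t|-\ell,u).$$
The last term vanishes near $t=0$, so $f$ is smooth. The second and third derivatives of $W_1$ are $O(1)$ and $O(1/a)$. Thus the Hölder constant of $J$ is bounded, and
$$f_{tt}\ge K\inf F_1''-C,\qquad|f_{tu}|\le Cb,\qquad f_{uu}\ge b^2-Cb,$$
with $C$ independent of $K$ and $\kappa$. Fix $K$ so that $f_{tt}-1\ge2C^2$. For large $b$ we have $f_{uu}-1\ge b^2/2$, and hence $J\succeq I$ everywhere.

At $(\ell,u)$ with $|u|\le a$,
$$g=\begin{pmatrix}K\ell+\dfrac{\ell u^2}{4a^2}\\[2mm]b^2(u+h)\end{pmatrix},\qquad
J=\begin{pmatrix}\dfrac K2+\dfrac{u^2-2hu}{8a^2}&\dfrac{\ell u}{2a^2}\\[2mm]\dfrac{\ell u}{2a^2}&b^2\end{pmatrix}.$$
Since $\ell=ab$, we have $J\,(2\ell,h)^T=g$. As $f$ is even in $t$, the Newton iterates from $(\ell,a)$ are $x_k=((-1)^k\ell,u_k)$, where $u_k=a-kh\ge3a/4$ for $k\le N$. These steps all have the same length.

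The first component of $g_k$ decreases in absolute value, so
$$\mathrm{Ared}_k\ge2b^4hu_k\ge\tfrac32\kappa\ell^2,\qquad\mathrm{Pred}_k=-\tfrac12g_k^Td_k\le(K+2)\ell^2.$$
The choice $\kappa=K+2$ gives $r_k>1$. Also $\|g_0\|=(1+o(1))b\ell$ and $\|g_N\|\ge3b\ell/4$.

*Case 2 (the strip setting).* Let $q=1-\kappa/b^2$ and $c=b^3\ell$. Fix a smooth even function $\Theta$ with $\Theta(s)=|s|$ for $|s|\ge1/2$. Put
$$\Phi(t)=b\ell\,\Theta(t/\ell),\qquad w=cu+\Phi(t),\qquad f(t,u)=K\ell^2F_q(t/\ell)+\frac{w^2}{2c}.$$
Then $g=(K\ell F_q'(t/\ell)+w\Phi'/c,\ w)$, and
$$f_{tt}=KF_q''(t/\ell)+u\Phi''+(\Phi\Phi')'/c,\qquad f_{tu}=b\Theta'(t/\ell),\qquad f_{uu}=c.$$
On the strip, the last two terms of $f_{tt}$ are bounded and Lipschitz, uniformly in $b$. Since $b=\ell^\gamma$, the Hölder constant of $J$ is bounded there. Fix $K$ so that $f_{tt}\ge2$ on the strip. Then $J\succeq I$ there for large $b$.

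If $\|g(t,u)\|\le5b\ell$, we find successively that $|w|\le5b\ell$, $|t|\le Cb\ell$, and $|u|\le Cb^2\ell/c<1$. So the strip contains this level set.

For $t>\ell/2$, the function $f$ is separable in the affine coordinates $(t,\,cu+bt)$. For $t\in[\ell,2\ell]$, the Newton step therefore gives $t_+=-qt$ and $cu_++bt_+=0$. By symmetry,
$$x_k=q^k\bigl((-1)^k2\ell,\ 2b\ell/c\bigr),\qquad w_k=4b\ell q^k\qquad(k\le N)$$
is a Newton orbit, with $q^k\ge3/4$ and decreasing step lengths.

On this orbit $w_k^2-w_{k+1}^2\ge9\kappa\ell^2$. Both $\mathrm{Pred}_k$ and the square of the first component of $g_k$ are at most $C\ell^2$, with $C$ independent of $\kappa$. Hence $r_k>1$ for large $\kappa$. Also $\|g_0\|=(4+o(1))b\ell$ and $\|g_N\|\ge3b\ell$.

In both cases $\|d_0\|=O(\ell)<\Delta_0$ and $\|d_{k+1}\|\le\|d_k\|\le\Delta_{k+1}$. So each Newton step solves (1.3) and is accepted. Since $Q$ is of order $b\ell$, (4.1) completes the proof. □

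## 5. Comparison with the Normal Trust-Region Method

The two algorithms are compared numerically in [1]. The following example, of the kind used in [13], compares their worst cases.

**Proposition 5.1.** *Fix $\gamma\in(0,1]$ and parameters of Algorithm 2.2 with $\mu<\eta_2$ and $\Delta_0=1$. There is a smooth scalar equation satisfying Assumption 1 on $\mathbb R$ such that, for starting points with arbitrarily large $Q$, Algorithm 2.2 needs a fixed positive multiple of $Q$ iterations to halve the residual.*

*Proof.* Choose $\theta$ with $\max\{\mu,\eta_1\}<\theta<\eta_2$. Let $g(0)=0$, and let $g'\ge1$ be smooth and $1$-periodic, with mean $2$ and $g'(0)=2/\theta$. Then $g(j)=2j$ for integers $j$.

At a large integer $j$ with radius $1$, the trial step is $-1$, and
$$r^*=\theta\,\frac{2j-1}{2j-1/\theta}\longrightarrow\theta\qquad(j\to\infty).$$
So the step is accepted and the radius is unchanged. From $x_0=2N$ with $N$ large, halving the residual takes $N$ iterations, while $Q=4NL^{1/\gamma}$. □

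Under Assumption 2(B), Algorithm 2.1 therefore has a strictly smaller worst-case exponent than Algorithm 2.2 with the same initial radius, whenever $\gamma<1$ or $\Omega_1=\mathbb R^n$.

## 6. Discussion

Under Assumptions 1 and 2, the exponents (1.9) are exact. The slow runs contain no rejected step, so they are unaffected by the choice between backtracking and solving the subproblem again. They arise because (1.5) accepts a decrease of order $\ell^2$ in a squared residual of order $b^2\ell^2$.

The lower bounds concern the algorithms of Section 2, not all methods for (1.1). In Section 4 the condition number of the Jacobian grows polynomially with $Q$. In Theorem 4.2, condition (1.7) is verified for the first $N$ iterations, which is exactly the hypothesis of Theorem 3.5; we make no claim about it afterwards. We leave open whether BFGS attains the same exponents when $B_0=I$ or $\tau_3\le\varphi$.

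## References

[1] G. Yuan, S. Meng, and Z. Wei, "A trust-region-based BFGS method with line search technique for symmetric nonlinear equations," *Advances in Operations Research*, vol. 2009, Article ID 909753, 2009.

[2] D. Li and M. Fukushima, "A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 37, pp. 152–172, 1999.

[3] J. Nocedal and Y. Yuan, "Combining trust region and line search techniques," in *Advances in Nonlinear Programming*, pp. 153–175, Kluwer, 1998.

[4] Yu. Nesterov, "Modified Gauss–Newton scheme with worst case guarantees for global performance," *Optimization Methods and Software*, vol. 22, pp. 469–483, 2007.

[5] B. Polyak and A. Tremba, "New versions of Newton method: step-size choice, convergence domain and under-determined equations," *Optimization Methods and Software*, vol. 35, pp. 1272–1303, 2020.

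[6] Q. Shi and X. Wang, "Lower bounds for feasibility and stationarity in first-order nonconvex constrained optimization," Optimization Online, 2026.

[7] N. Yudin and A. Gasnikov, "Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems," arXiv:2612.00355, 2026.

[8] Yu. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Mathematical Programming*, vol. 108, pp. 177–205, 2006.

[9] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, pp. 327–360, 2019.

[10] Q. Jin, R. Jiang, and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search," *Advances in Neural Information Processing Systems*, vol. 37, 2024.

[11] H. Su, L. Zhang, and J. Zhao, "First-order optimization under uniform nondegeneracy: geometry, computation, and information," arXiv:2609.06946, 2026.

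[12] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, vol. 13, pp. 203–210, 1963.

[13] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.

[14] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 693–701, 2002.

[15] W. F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," *Mathematical Programming*, vol. 147, pp. 253–276, 2014.

[16] A. Garijo and X. Jarque, "Global dynamics of the real secant method," *Nonlinearity*, vol. 32, pp. 4557–4578, 2019.
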